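# On the Size of Transparent Models of Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu and Thai (2022) take the ground-truth explanation of a Temporal Graph Neural Network (TGNN) to be its *Transparent Model*, a minimal Dynamic Bayesian Network with one variable per node and time step. They show that perturbations may fail to reveal it. Suppose that it is revealed: is it sparse enough to read? We show that the answer depends on the dimension of the input graph. (i) For a linear two-layer TGNN on a square grid with $N$ nodes, every Transparent Model has a variable with $\Omega(\sqrt N)$ parents. (ii) If the messages of each node may be divided among $k$ variables, a number of parents independent of $N$ suffices on bounded-degree graphs of asymptotic dimension at most $2k-1$. In particular, two variables per node suffice on planar graphs of bounded degree. (iii) The value $2k-1$ is sharp. On a $d$-dimensional mesh of side $n$, with at least $8k$ layers, the worst-case number of parents is $\Theta(n^{\max\{0,\,d-2k+1\}})$. (iv) On expanders it is $\Theta(N)$ unless $k$ is proportional to the number of layers.

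## 1 Introduction

An explanation method can only be judged against some notion of a correct explanation. For TGNNs, Vu and Thai (2022) proposed the Transparent Model. All messages that a node sends during one time step form one variable, and the Transparent Model is a minimal Dynamic Bayesian Network (DBN) whose independence claims about these variables are true. They proved that three classes of perturbation-based explainers cannot always recover it.

Their examples have three or four nodes, and the resulting DBNs can be read at a glance. One might expect DBNs to stay sparse on large graphs, since each message depends only on a small neighborhood. However, the parents of a variable must shield it from all its predecessors, and conditioning on messages can couple distant inputs. We therefore ask: *how many parents does a variable of the Transparent Model need?* If it needs many, how much finer must the variables be for a sparse model to exist?

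We allow the messages of each node to be divided, by layer, among $k$ variables. The case $k=1$ is the original definition. For graphs of bounded degree with $N$ nodes and a fixed number $L$ of layers, we prove:

- On graph classes of asymptotic dimension at most $2k-1$, every TGNN has a Transparent Model with $O(1)$ parents per variable (Theorem 1 and Corollary 1).
- On $d$-dimensional meshes of side $n$, with $L\ge 8k$, the worst case is $\Theta(n^{\max\{0,d-2k+1\}})$ parents. Each extra variable thus removes two dimensions. The gain disappears if all nodes divide their layers in the same way (Theorem 2).
- On expanders, $\Omega(N)$ parents are needed unless $k=\Omega(L)$ (Theorem 3).

The upper bounds hold for arbitrary weights, widths and nonlinearities. All lower bounds hold for one linear sum-aggregation architecture, shared by all nodes, with independent Gaussian inputs.

Sects. 2 and 3 contain related works and preliminaries. Sect. 4 determines the parents that a Transparent Model can require. Sects. 5, 6 and 7 prove the three theorems, and Sect. 8 discusses their scope. The lemmas are proved in the Technical Appendix.

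## 2 Related Works

Bayesian networks were used to explain GNNs by Vu and Thai (2020) and TGNNs by He et al. (2022). More recent temporal explainers assign scores to events and features (Sussek and Heindorf 2026; Liu et al. 2026). Muschalik et al. (2025) proved that the Möbius interactions of a node embedding stay inside its receptive field. Our lower bounds show that Transparent Models lack this locality. We know of no earlier bounds on their size.

The closest probabilistic result is due to Lacker, Ramanan and Wu (2025): the trajectories of locally interacting Markov chains form a second-order Markov random field. By variable elimination, this gives a Bayesian network whose in-degree is at most the treewidth of the square of the graph. It gives no lower bound, and it does not exploit finite depth. On butterfly networks that bound is $\Omega(N/\log N)$, whereas ours is constant. Table 1 summarizes our results.

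| Graphs of bounded degree | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Bounded treewidth, butterflies | $O(1)$ | $O(1)$ | $O(1)$ |
| Square grids | $\Theta(N^{1/2})$ | $O(1)$ | $O(1)$ |
| 3-dimensional meshes | $\Theta(N^{2/3})$ | $O(1)$ | $O(1)$ |
| 4-dimensional meshes | $\Theta(N^{3/4})$ | $\Theta(N^{1/4})$ | $O(1)$ |
| Expanders | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |

*Table 1: Worst-case number of parents with $k$ variables per node, for fixed and sufficiently large $L$.*

Several of our tools come from earlier work. The blankets of Sect. 4 are the usual ones for graphs with latent variables (Lauritzen et al. 1990; Richardson 2003). Faithfulness of linear Gaussian models with generic weights is classical (Spirtes, Glymour and Scheines 2000). We need a version with fixed weights and prove it. The sloped cuts of Sect. 5 resemble the trapezoids used in stencil computations (Frigo and Strumpen 2005).

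Lemma 4 is a waist inequality in the tradition of Gromov (2010). Its version for colorings of the cube is due to Karasev (2013) and Matdinov (2013), and a version for Hausdorff measure to Akopyan, Hubard and Karasev (2016). We include a proof of the form that we need, using the random-point idea of Karasev (2012), and claim no novelty for that lemma.

## 3 Preliminaries

**Notation.** The input graph $G=(V,E)$ is fixed and connected. It has $N\ge2$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. The neighbors of $v$ form the set $\mathcal N_v$. A ball of radius $r$ contains at most $\Delta^{r+1}$ nodes.

**Temporal Graph Neural Networks.** At time $t=1,\dots,T$, node $v$ computes $h_v^{(t,0)}$ from its input $X_v^{t}$ and its temporal message $H_v^{(t-1)}$, where $H^{(0)}$ is constant. For $l=1,\dots,L$,
$$
m_{vu}^{(t,l)}=\mathrm{MSG}\big(h_v^{(t,l-1)}\big),\qquad
h_v^{(t,l)}=\mathrm{UPD}\Big(h_v^{(t,l-1)},\big(m_{uv}^{(t,l)}\big)_{u\in\mathcal N_v}\Big).
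$$
Finally, $(H_v^{(t)},Y_v^{(t)})=\mathrm{READOUT}(h_v^{(t,L)})$. The functions are Borel and may depend on the node, edge and layer.

As in all constructions of Vu and Thai (2022), a message is computed by its sender alone. Aggregation, and operations such as attention that use the receiver's state, are part of UPD. Independence claims require an input distribution, and we take the $X_v^t$ to be independent with arbitrary laws.

**Dynamic Bayesian Networks.** A DBN is a directed acyclic graph on variables arranged in time slices. Each edge stays within a slice or goes to the next one. The DBN is *consistent* with a distribution if all its d-separations are conditional independences. Its *in-degree* is the largest number of parents of a variable.

We use two standard facts (Lauritzen et al. 1990).

1. Given any topological order, a directed acyclic graph is consistent if and only if each variable is independent of its predecessors given its parents.
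2. A set $C$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the set consisting of $A\cup B\cup C$ and its ancestors. The *moral graph* of such a set joins each vertex to its parents, and joins any two parents of a common vertex of the set.

**Asymptotic Dimension.** Given a coloring of $V$, join two nodes when they have the same color and distance at most $r$. The resulting components are the *$r$-clusters*. A class of graphs has *asymptotic dimension* at most $m$ if for every $r$ there is a $D$ such that each graph of the class has an $(m+1)$-coloring whose $r$-clusters have diameter at most $D$ in that graph.

Classes of bounded treewidth have asymptotic dimension at most 1. Classes excluding a fixed minor, such as planar graphs, have asymptotic dimension at most 2 (Bonamy et al. 2024).

## 4 The Parents in a Transparent Model

### 4.1 The Transparent Model and Its Splits

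Put $M=L+1$. In each time step, node $v$ produces $M$ *signals*:
$$
S_v^{t,l}=\big(m_{vu}^{(t,l)}\big)_{u\in\mathcal N_v}\quad(1\le l\le L),\qquad S_v^{t,M}=\big(H_v^{(t)},Y_v^{(t)}\big).
$$
A *$k$-split* assigns to each node a partition of $\{1,\dots,M\}$ into at most $k$ blocks, which need not be intervals. The signals of one node, one time step and one block form a *variable*.

A *Transparent Model* is a consistent DBN on these variables from which no edge can be deleted without losing consistency. For $k=1$ this is the notion of Vu and Thai (2022), under independent inputs.

Let $w_k(G,L)$ be the least integer $w$ such that every $L$-layer TGNN on $G$, under every independent input distribution, has a Transparent Model of in-degree at most $w$ for some $k$-split. Every consistent DBN contains a Transparent Model, so it suffices to study consistent DBNs.

### 4.2 Blankets

The *computation graph* $\mathcal D$ has the inputs and signals as its vertices. The parents of $S_v^{t,l}$ are
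$$
X_v^t,\qquad S_v^{t-1,M}\ \ (\text{if }t>1),\qquad S_u^{t,l'}\ \ (u\in\mathcal N_v,\ l'<l).
$$
In every TGNN, each signal is a function of its parents in $\mathcal D$. A directed path within one slice travels distance at most $L$ in $G$.

An *order* is a linear order of the variables that lists the slices chronologically. Every DBN has a topological order of this kind. Fix an order and a variable $W$.

- $O_W$ is the set of signals in $W$ and in the variables before it.
- $\mathcal G_W$ is the moral graph of $O_W$ together with its ancestors in $\mathcal D$.
- A vertex of $\mathcal G_W$ is *hidden* if it is not in $O_W$.
- The *blanket* of $W$ consists of the signals in $O_W\setminus W$ that are joined to a signal of $W$ by a path of $\mathcal G_W$ whose interior vertices are all hidden.

**The Model $\Phi^*$.** Let $X_v^t=(z_v^t,\varepsilon_v^{t,1},\dots,\varepsilon_v^{t,M})$ have independent Gaussian entries with positive variances. Node $v$ sends the same number to all its neighbors:
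$$
S_v^{t,l}=z_v^t+H_v^{(t-1)}+\sum_{l'<l}\ \sum_{u\in\mathcal N_v}S_u^{t,l'}+\varepsilon_v^{t,l},\qquad H_v^{(t)}=Y_v^{(t)}=S_v^{t,M}. \tag{1}
$$
Thus each node keeps a running sum of what it has received, and adds one of its input features before sending it on. The weights are the same at all nodes.

**Lemma 1.** *(a) Fix a split and an order. Give each variable, as parents, the variables that meet its blanket. The result is a DBN that is consistent with every $L$-layer TGNN on $G$.*

*(b) For almost every choice of the input variances, the following holds for all splits and orders. Every DBN that is consistent with $\Phi^*$, and has that order as a topological order, contains all edges of the DBN in (a).* (Proof in Appx. A.)

From now on, the variances of $\Phi^*$ are chosen as in (b). They can all be arbitrarily close to 1.

### 4.3 Open Edges

To find large blankets, we track how many initial layers of each node an order has listed. Fix a $k$-split, an order and a slice, and number the variables of the slice $1,2,\dots$. Let $\pi(v,l)$ be the number of the variable containing layer $l$ of node $v$. For $\theta\in\mathbb R$, define
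$$
\begin{aligned}
\lambda_v(\theta)&=\max\{0\le l\le M:\ \pi(v,l')<\theta\text{ for all }1\le l'\le l\},\\
\mu_v(\theta)&=\max\{0\le l\le M:\ \pi(v,l')\le\theta\text{ for all }1\le l'\le l\},\\
a_v(\theta)&=\max_{w\in V}\big(\mu_w(\theta)-\mathrm{dist}(v,w)\big).
\end{aligned}
$$
The functions $\lambda_v$ and $\mu_v$ are the left- and right-continuous versions of one staircase, which rises from $0$ to $M$ in at most $k$ jumps. The values $a_v(\theta)$ at adjacent nodes differ by at most 1.

An edge of $G$ is *open at $\theta$* if its ends can be named $v,u$ so that $a_u(\theta)\ge\lambda_v(\theta)+2$. The connected components formed by the open edges are the *$\theta$-components*. A node $v$ is *exposed at $\theta$* if $a_v(\theta)\ge\lambda_v(\theta)+3$. Every edge at an exposed node is open. Hence
$$
\text{exposed nodes at distance at most 2 lie in the same }\theta\text{-component.} \tag{2}
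$$

**Lemma 2.** *Let $\mathcal B$ be consistent with $\Phi^*$, and take a topological order of $\mathcal B$. If some $\theta$-component has $s$ nodes, then the in-degree of $\mathcal B$ is at least $s/\Delta^{L+1}-1$.* (Proof in Appx. B.)

## 5 Sparse Transparent Models in Low Dimension

Suppose that $V$ is colored with $1,\dots,2k$. We spend one variable per node on each pair of colors.

**The Split.** Let $U_j$ be the set of nodes of color at most $2j$, and put
$$
g_j(v)=\max\{0,\ M-\mathrm{dist}(v,U_j)\},
$$
where the distance to the empty set is infinite. Then $0=g_0\le g_1\le\dots\le g_k=M$. Block $j$ of node $v$ consists of the layers $l$ with $g_{j-1}(v)<l\le g_j(v)$. Empty blocks are discarded.

**The Order.** If block $j$ of $v$ is nonempty, then $v$ is within distance $L$ of a node of color $2j-1$ or $2j$. Give this block *type* $2j-1$ if $v$ is within distance $L$ of color $2j-1$, and type $2j$ otherwise. In each slice, list the variables by increasing type.

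**Theorem 1.** *If $G$ has a $2k$-coloring whose $(4L+2)$-clusters have at most $s$ nodes, then*
$$
w_k(G,L)\le (k+1)\,s\,\Delta^{2L+3}.
$$
*Moreover, one $k$-split and one DBN of at most this in-degree are consistent with all $L$-layer TGNNs on $G$.*

*Proof.* By Lemma 1(a), it suffices to bound the blankets. Let $W$ be a variable of slice $t$ and type $c\in\{2j-1,2j\}$. Let $I_i$ be the set of signals of slice $t$ in blocks $1,\dots,i$. Since $g_i$ changes by at most 1 along an edge, $I_i$ contains every signal of slice $t$ that is an ancestor of one of its members.

We first claim that every hidden signal $e$ belongs to a node within distance $2L$ of color $c$. The signal $e$ lies in slice $t$ and is an ancestor of some $e'\in O_W$ in that slice. Since $I_{j-1}\subseteq O_W$ and $e\notin O_W$, the signal $e'$ lies in block $j$.

- If $c=2j-1$, then $e'$ has type $c$. Its node is within distance $L$ of color $c$ and of the node of $e$.
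- If $c=2j$, then $e\in I_j\setminus O_W$. Hence $e$ itself has type $c$.

This proves the claim.

Two inputs are never adjacent in $\mathcal G_W$. Two signals that are adjacent, or that are both adjacent to one input, belong to nodes at distance at most 2.

Now follow a path with hidden interior from $W$ to a signal $q$ of the blanket. To each signal on it other than $q$, assign a nearest node of color $c$. Consecutive assigned nodes are within distance $4L+2$. They therefore all lie in one cluster $K$, determined by $W$, and the node of $q$ is within distance $2L+2$ of $K$.

There are at most $s\Delta^{2L+3}$ such nodes. The signal $q$ lies in slice $t$ or has the form $S_u^{t-1,M}$ (Appx. A), so each node contributes at most $k+1$ parents. ∎

**Corollary 1.** *On a class of graphs of bounded degree and asymptotic dimension at most $2k-1$, the number $w_k(G,L)$ is bounded for each $L$. For graphs of bounded degree, this applies with $k=1$ when the treewidth is bounded, and with $k=2$ when a fixed minor is excluded.*

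*Proof.* A cluster of diameter at most $D$ has at most $\Delta^{D+1}$ nodes. Apply Theorem 1. ∎

**Butterflies.** Small separators are not necessary, even for $k=1$. The butterfly network has nodes $(i,b)\in\{0,\dots,n\}\times\{0,1\}^n$, and joins $(i-1,b)$ to $(i,b')$ when $b$ and $b'$ agree outside coordinate $i$. Its bisection width is of order $N/\log N$ (Leighton 1992).

Color $(i,b)$ by the parity of $\lfloor i/r\rfloor$. An $r$-cluster lies in one component of the subgraph on at most $3r$ consecutive levels, so it has at most $3r\cdot2^{3r}$ nodes. Theorem 1 gives $w_1(G,L)\le 2^{O(L)}$, independently of $N$.

## 6 Transparent Models on Meshes

**The Graphs.** Divide $Q=[1,n]^d$ into unit cubes. Their closed faces of all dimensions, including the cubes themselves, are called *faces*. A *$d$-dimensional mesh of side $n$* is a graph on $\{1,\dots,n\}^d$ with two properties:

- adjacent nodes are corners of a common unit cube;
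- any two corners of a unit cube are at distance at most 2.

Examples are the ordinary square grid for $d=2$, and the grid with all diagonals for every $d$.

**The Obstruction.** We will attach to each face a set of positions $\theta$ at which it contains an exposed node. The next lemma finds one position that is shared by a large connected family of faces. A family of faces is *connected* if any two members are linked by a sequence of members in which each contains, or is contained in, the next.

**Lemma 3.** *Let $d\ge2k$. Suppose that each face $\tau$ is given a nonempty set $B(\tau)\subset\mathbb R$, which is a union of at most $k$ disjoint compact intervals. Suppose also that $B(\tau')\subseteq B(\tau)$ whenever $\tau'\subseteq\tau$. Then there are a number $\theta$ and a connected family $\mathcal F$ of at least $c\,n^{d-2k+1}$ faces such that $\theta\in B(\tau)$ for all $\tau\in\mathcal F$. The constant $c>0$ depends only on $d$ and $k$.* (Proof in Appx. D.)

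**Theorem 2.** *Let $G$ be a $d$-dimensional mesh of side $n$. The following hold with constants depending only on $d$, $k$ and $L$.*

1. *If $L\ge8k$, then $w_k(G,L)=\Theta\big(n^{\max\{0,\,d-2k+1\}}\big)$.*
2. *If $L\ge 8k$ and a $k$-split gives all nodes the same partition, then every Transparent Model of $\Phi^*$ for that split has in-degree $\Omega(n^{d-1})$.*
3. *If $G$ is the square grid and $L\ge2$, then $w_1(G,L)=\Theta(n)$.*

*Proof.* **Upper bounds.** Put $m=\min\{d,2k-1\}$ and $r=4L+2$. Color $v$ by the least $i\in\{0,\dots,m\}$ that differs from all the residues $\lfloor v_j/r\rfloor \bmod (m+1)$, $j=1,\dots,m$.

In each of the first $m$ coordinates, color $i$ avoids a run of $r$ consecutive values in every period of length $(m+1)r$. An $r$-cluster cannot cross such a run, so it has at most $(mr)^m n^{d-m}$ nodes. Theorem 1 gives the upper bounds in 1 and 3.

**Lower bound in 1.** The variables of $\Phi^*$ are not all independent, so the in-degree is at least 1. We may thus assume $d\ge2k$. Take any $k$-split, any DBN consistent with $\Phi^*$, a topological order and a slice. Define the *spread* of a face $\tau$ by
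$$
\sigma_\tau(\theta)=\max_{w\in\tau\cap V}\mu_w(\theta)-\min_{v\in\tau\cap V}\lambda_v(\theta).
$$
This is an upper semicontinuous step function of bounded support. Hence $\{\theta:\sigma_\tau(\theta)\ge5\}$ has finitely many components, each a compact interval, possibly a point. Let $B(\tau)$ be the union of those components on which $\sigma_\tau$ takes some value at least 9. We check the hypotheses of Lemma 3.

- *Monotonicity.* The spread increases with $\tau$, and so does $B(\tau)$.
- *Nonemptiness.* The staircase of a corner rises by $M\ge8k+1$ in at most $k$ jumps. Some jump has size at least 9, and its position lies in $B(\tau)$.
- *At most $k$ intervals.* Fix a corner $u$ of $\tau$. Suppose that a component $J$ of $\{\sigma_\tau\ge5\}$ contains no jump of $u$. Then $\lambda_u$ and $\mu_u$ equal a constant $b$ on a neighborhood of $J$. Just before and just after $J$, the spread is at most 4. So all corners have $\lambda_v\ge b-4$ just before $J$, and $\mu_v\le b+4$ just after it. The staircases are nondecreasing, so $\sigma_\tau\le8$ on $J$. Every interval of $B(\tau)$ therefore contains one of the at most $k$ jumps of $u$.

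Let $\theta$ and $\mathcal F$ be given by Lemma 3. For $\tau\in\mathcal F$, a corner $v$ minimizing $\lambda_v(\theta)$ satisfies
$$
a_v(\theta)\ge\max_{w\in\tau\cap V}\mu_w(\theta)-2\ge\lambda_v(\theta)+3.
$$
So each face of $\mathcal F$ has an exposed corner. By (2), all exposed corners of one face lie in the same $\theta$-component. Since $\mathcal F$ is connected, one $\theta$-component meets all its faces. A node lies in at most $3^d$ faces, so this component has at least $3^{-d}c\,n^{d-2k+1}$ nodes. Lemma 2 gives the bound.

**Proof of 2.** We may assume $d\ge2$. Each value of a staircase is either $M$ or one less than the first layer of a block. With a common partition, all staircases thus take values in one set of at most $k+1$ numbers, containing $0$ and $M$. Two consecutive members $b<b'$ of this set satisfy $b'-b\ge9$.

Each node $v$ has a position $\theta_v$ with $\lambda_v(\theta_v)\le b$ and $\mu_v(\theta_v)\ge b'$. Put
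$$
B(\tau)=\Big[\min_{v\in\tau\cap V}\theta_v,\ \max_{v\in\tau\cap V}\theta_v\Big]. \tag{3}
$$
The spread is at least 9 on $B(\tau)$. Apply Lemma 3 with one interval per face, and finish as above.

**Lower bound in 3.** Let $\theta_v$ be the position of the single variable of $v$, and use (3). Fix $\theta\in B(\tau)$, and call $v$ *late* if $\theta_v\ge\theta$. Late nodes have $\lambda_v(\theta)=0$.

The face $\tau$ has a late corner, and also a corner $w$ with $\theta_w\le\theta$. Since $\mu_w(\theta)=M\ge3$, every edge from a late node to $\{w\}\cup\mathcal N_w$ is open. In particular, late neighbors of $w$ are joined to $w$.

If $\tau$ is a square and its corner $z$ opposite to $w$ is late, then $z$ is joined to the two corners adjacent to it. If some other corner is also late, one of these two is joined to $w$. In all cases, the late corners of $\tau$ lie in one $\theta$-component.

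Now use Lemma 3 with $d=2$ and $k=1$, and repeat the end of the proof of 1 with late corners in place of exposed ones. ∎

## 7 Transparent Models on Expanders

One variable per signal always gives a sparse model. Indeed, if the signals are listed layer by layer, then only inputs are hidden. The blanket of $S_v^{t,l}$ then consists of the signals among its parents in $\mathcal D$ and the earlier signals of $v$ in slice $t$. Hence
$$
w_{L+1}(G,L)\le(\Delta+1)L+1.
$$
On expanders, this number of variables is optimal up to a constant factor. For $0<\eta\le1$, call $G$ an *$\eta$-expander* if every set $A$ of at most $N/2$ nodes has at least $\eta|A|$ neighbors outside $A$.

**Theorem 3.** *For every $\eta$ there is a constant $C$ such that, for every $\eta$-expander $G$ and all $L\ge Ck$,*
$$
w_k(G,L)\ge \frac{N}{4\Delta^{L+1}}-1 .
$$

*Proof.* Choose an integer $R$ with $(1+\eta)^{-R}<\eta/8$, and put $C=32(R+1)/\eta$. If a set has at least $N/2$ nodes, then at most $(1+\eta)^{-R}N/2$ nodes are at distance more than $R$ from it. This follows by applying expansion $R$ times to the set of those distant nodes.

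Take a $k$-split, a DBN consistent with $\Phi^*$, a topological order and a slice. For $j=1,\dots,M$, let $\theta_j$ be the least integer at which $a_v(\theta_j)\ge j$ for at least $N/2$ nodes. Then $a_v(\theta_j-1)\le j-1$ for at least $N/2$ nodes. Also,
$$
\lambda_v(\theta_j)=\mu_v(\theta_j-1)\le a_v(\theta_j-1).
$$
Since $a_v$ changes by at most 1 along an edge, all but fewer than $\eta N/8$ nodes satisfy both
$$
a_v(\theta_j)\ge j-R\quad\text{and}\quad\lambda_v(\theta_j)\le j+R-1.
$$
If such a node is not exposed at $\theta_j$, then
$$
j-R-2\le\lambda_v(\theta_j)\le j+R-1. \tag{4}
$$
The function $\lambda_v$ takes at most $k+1$ values. So each node satisfies (4) for at most $(k+1)(2R+2)\le\eta M/8$ indices $j$. By averaging, there is a $j$ at which the set $Y$ of unexposed nodes has $|Y|<\eta N/4$.

The graph $G-Y$ has a component with at least $N/4$ nodes. Otherwise some union $A$ of its components has between $N/4$ and $N/2$ nodes, and its at least $\eta N/4$ outside neighbors all lie in $Y$, which is impossible. By (2), this large component lies in one $\theta_j$-component. Lemma 2 completes the proof. ∎

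## 8 Discussion and Conclusion

We have shown that a shallow TGNN on a sparse graph can have only Transparent Models of very large in-degree. On meshes we determined exactly how many variables per node remove this obstacle at every depth, and on expanders we determined that number up to a constant factor.

**How does this differ from unidentifiability?** The results of Vu and Thai (2022) limit what an explainer can learn from perturbations. Ours apply even to an explainer that knows every weight and observes every message. The limit comes from the interpretable domain itself.

**Why is each variable worth two dimensions?** The schedule of a node is a staircase with $k$ jumps. It is described by $k$ positions and $k$ jump sizes with a fixed sum, hence by $2k-1$ parameters. In higher dimension, a large connected region must share a position at which its nodes are coupled. Lemma 3 makes this count rigorous, and Theorem 1 shows that it is attained.

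**What does this suggest for explainers?** On planar graphs of bounded degree, it is enough to give each node one variable for its early messages and one for its late messages. The dividing layer must vary from node to node. It can be chosen from the graph and the depth alone, without access to the weights.

**What is not covered?** Our upper bounds use independent inputs and messages computed by their senders. Our lower bounds concern exact consistency, as the definition of a Transparent Model requires. They do not rule out sparse approximations. The constants depend on $L$, and we have not optimized the threshold $8k$. Finally, we do not know whether Corollary 1 has a converse for arbitrary graph classes.

# Technical Appendix

**Appendix Outline**

- Appendix A: proof of Lemma 1.
- Appendix B: proof of Lemma 2.
- Appendix C: a waist inequality for the subdivided cube.
- Appendix D: proof of Lemma 3.

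## A Proof of Lemma 1

**(a)** The inputs are independent and each signal is a function of its parents. Hence $\mathcal D$ is consistent with their joint distribution.

By definition, the blanket separates $W$ from the rest of $O_W$ in $\mathcal G_W$. So $W$ is independent of the earlier signals given its blanket. This remains true when further earlier signals are added to the condition, in particular when we condition on all variables that meet the blanket.

Let $W$ lie in slice $t$. In $\mathcal G_W$, a neighbor of a vertex of slice $t$ is either in slice $t$ or is a signal $S_u^{t-1,M}$, which is not hidden. So the blanket contains only signals of these two kinds. The graph in (a) is therefore a DBN, and it is consistent by the first fact in Sect. 3.

**(b)** Write $O=O_W$, and let $Z$ be the set of hidden vertices. Let $P$ be the inverse covariance matrix of the signals in $O$. Suppose that $p\in W$ and $q\in O\setminus W$ are joined by a path of $\mathcal G_W$ with hidden interior. We show that $P_{pq}$ is a nonzero rational function of the variances.

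This suffices. There are finitely many triples $(O,p,q)$, so for almost all variances all these entries are nonzero. If the variable containing $q$ were not a parent of $W$, consistency would make $p$ and $q$ independent given $O\setminus\{p,q\}$. That would force $P_{pq}=0$.

*A formula for $P$.* Give the input vertex $X_v^t$ the value $z_v^t$. After centering, Eq. (1) on the vertices of $\mathcal G_W$ reads $\xi=A\xi+\varepsilon$. Here $A_{cy}=1$ if $y$ is a parent of $c$, and $A_{cy}=0$ otherwise. The noise $\varepsilon$ has a diagonal covariance matrix $\Omega$ with entries $\omega_y$. Put
$$
\Lambda=A_{OZ}(I-A_{ZZ})^{-1},\qquad \Gamma=A_{OO}+\Lambda A_{ZO}.
$$
The entries $\Lambda_{cy}$ and $\Gamma_{cy}$ count the directed paths of positive length from $y$ to $c$ with hidden interior. They are nonnegative, and $\Gamma_{cc}=0$. Eliminating $\xi_Z$ gives $(I-\Gamma)\xi_O=\varepsilon_O+\Lambda\varepsilon_Z$. Hence
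$$
P=(I-\Gamma)^\top\big(\Omega_O+\Lambda\Omega_Z\Lambda^\top\big)^{-1}(I-\Gamma).
$$
Expand this in powers of the hidden variances. The part of $P_{pq}$ of degree $r$ is
$$
(-1)^r\sum (I-\Gamma)_{c_0p}\,(I-\Gamma)_{c_rq}\ \frac1{\omega_{c_0}}\prod_{i=1}^r\Lambda_{c_{i-1}y_i}\Lambda_{c_iy_i}\frac{\omega_{y_i}}{\omega_{c_i}}, \tag{5}
$$
where the sum is over $c_0,\dots,c_r\in O$ and $y_1,\dots,y_r\in Z$.

*Some term is nonzero.* For $y\in Z$, let $D(y)=\{c:\Lambda_{cy}>0\}$. This set is nonempty because $y$ is an ancestor of $O$. For $y\in O$, let $D(y)=\{c:(I-\Gamma)_{cy}\ne0\}$.

If $y$ and $y'$ are adjacent in $\mathcal G_W$, there is a vertex $z$ of $\mathcal G_W$ such that each of $y,y'$ is $z$ or a parent of $z$. The set $D(y)\cap D(y')$ contains $z$ if $z\in O$, and contains $D(z)$ if $z\in Z$. In both cases it is nonempty.

Along the given path $p=y_0,y_1,\dots,y_{r+1}=q$, choose $c_i\in D(y_i)\cap D(y_{i+1})$. This gives a nonzero term of (5).

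*There is no cancellation.* Take the least $r$ for which (5) has a nonzero term. In such a term, $p$ is not among $c_1,\dots,c_r$. Otherwise deleting the part before that occurrence would give a nonzero term of smaller degree. Likewise, $q$ is not among $c_0,\dots,c_{r-1}$.

The monomial of the term therefore contains $\omega_p^{-1}$ exactly when $c_0=p$, and contains $\omega_q^{-1}$ exactly when $c_r=q$. These two conditions determine the signs of $(I-\Gamma)_{c_0p}$ and $(I-\Gamma)_{c_rq}$. So terms with the same monomial have the same sign, and (5) is not identically zero. ∎

## B Proof of Lemma 2

Let $K$ be a $\theta$-component with $s\ge2$ nodes, the case $s=1$ being trivial. We omit the time index and the argument $\theta$.

Call $v\in K$ a *source* if it has a neighbor $u$ with $a_u\ge\lambda_v+2$. For a source $v$, let $e_v$ be its signal at layer $\lambda_v+1$. The position of $e_v$ is at least $\theta$. Choose the source $v_0$ for which this position is smallest, and let $W$ be the variable containing $e_{v_0}$. Then $O_W$ contains every signal of position at most $\theta$. It contains no $e_v$ with $v\ne v_0$, since a variable belongs to a single node.

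Every signal $S_u^l$ with $1\le l\le a_u$ is a vertex of $\mathcal G_W$. To see this, let $w$ attain the maximum defining $a_u$. The signal of $w$ at layer $l+\mathrm{dist}(u,w)\le\mu_w$ lies in $O_W$. It is reached from $S_u^l$ in $\mathcal D$ by following a shortest path from $u$ to $w$.

Consider an open edge $vu$ of $K$ with $a_u\ge\lambda_v+2$. The signal $S_u^{\lambda_v+2}$ is a vertex of $\mathcal G_W$, and both $e_v$ and $X_u$ are its parents. Also, $X_v$ is a parent of $e_v$. Hence $X_v,e_v,X_u$ is a path of $\mathcal G_W$. It follows that the inputs $X_u$, $u\in K$, and the signals $e_v$ span a connected subgraph of $\mathcal G_W$. All its vertices except $e_{v_0}$ are hidden.

For each $u\in K$, a directed path with hidden interior leads from $X_u$ to a signal $q_u\in O_W$ of the same slice. The node of $q_u$ is within distance $L$ of $u$. By the preceding paragraph, $q_u$ lies in $W$ or in its blanket.

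The signals $q_u$ belong to at least $s/\Delta^{L+1}$ different nodes. By Lemma 1(b), each of these nodes other than $v_0$ supplies a parent of $W$. ∎

## C A Waist Inequality for the Subdivided Cube

**Lemma 4.** *Let $1\le m<d$ and $n\ge2$. Every continuous map $F:Q=[1,n]^d\to\mathbb R^m$ has a fiber with a connected component that meets at least $c_0(n-1)^{d-m}$ unit cubes. The constant $c_0>0$ depends only on $d$ and $m$.*

*Proof.* Suppose that every component of every fiber meets at most $s$ unit cubes. We show that, if $s$ is too small, then $Q$ has a continuous self-map without a fixed point.

*Step 1: a cover.* There is a $\delta>0$ such that every connected set whose image has diameter at most $\delta$ meets at most $s$ cubes. Otherwise there is a sequence of connected sets, all meeting the same $s+1$ cubes, whose images have diameters tending to zero. A Hausdorff limit of a subsequence of their closures is connected, lies in a fiber, and meets these $s+1$ closed cubes. This is a contradiction.

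Cover $F(Q)$ by open sets of diameter at most $\delta$, with no point in more than $m+1$ of them. The components of their preimages are open in $Q$. Choose finitely many of these components $U_i$ that cover $Q$. Each meets at most $s$ cubes, and the nerve $\mathcal K$ of this cover has dimension at most $m$. For a simplex $\alpha$ of $\mathcal K$, put $U_\alpha=\bigcap_{i\in\alpha}U_i$.

*Step 2: skeleta that avoid the cover.* For a nonempty list $P$ of points of $Q$, cut the bounding box of $P$ by all coordinate hyperplanes through these points. Let $\mathrm{Sk}(P)$ be the $m$-skeleton of the resulting complex. It consists of the points $y$ of the box such that, for at least $d-m$ indices $i$, the coordinate $y_i$ is the $i$-th coordinate of a point of $P$. The set $\mathrm{Sk}(P)$ increases with $P$. It is $(m-1)$-connected, being the $m$-skeleton of a contractible cell complex.

For a list $P$ of at most $m+1$ points, possibly empty, complete $P$ to $m+1$ points by adding independent uniform points of $Q$. Let $\rho(U,P)$ be the probability that the skeleton of the completed list meets $U$. Then
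$$
\rho(U_\alpha,\varnothing)\le\epsilon:=\binom dm(m+1)^{d-m}\frac{s}{(n-1)^{d-m}}.
$$
Indeed, choose the $d-m$ indices and, for each of them, the point supplying that coordinate. The resulting coordinates are independent and uniform, and they must fall in the projection of one of at most $s$ unit cubes.

Let $A$ bound the number of chains of simplices ending at a given simplex of $\mathcal K$. It can be taken to depend only on $m$. We choose points $p_\alpha\in Q$, in increasing order of $\dim\alpha$, so that every chain $\alpha_1\subsetneq\dots\subsetneq\alpha_j$ satisfies
$$
\rho\big(U_{\alpha_j},(p_{\alpha_1},\dots,p_{\alpha_j})\big)\le(2A)^j\epsilon. \tag{6}
$$
For a uniform choice of $p_{\alpha_j}$, the left side has expectation
$$
\rho\big(U_{\alpha_j},(p_{\alpha_1},\dots,p_{\alpha_{j-1}})\big)\le(2A)^{j-1}\epsilon.
$$
For $j>1$ this uses induction and $U_{\alpha_j}\subseteq U_{\alpha_{j-1}}$. By Markov's inequality, each chain ending at $\alpha_j$ violates (6) with probability at most $1/(2A)$. A suitable point therefore exists.

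Suppose now that $(2A)^{m+1}\epsilon<1$. Then for every chain, $\mathrm{Sk}(p_{\alpha_1},\dots,p_{\alpha_j})$ avoids $U_{\alpha_j}$. Otherwise the left side of (6) would equal 1.

*Step 3: a map without fixed points.* The chains are the simplices of the barycentric subdivision of $\mathcal K$. They have dimension at most $m$, and the skeleta are nested and $(m-1)$-connected. By induction on dimension, there is a continuous map $g:\mathcal K\to Q$ sending the simplex of each chain into $\mathrm{Sk}(p_{\alpha_1},\dots,p_{\alpha_j})$.

Let $\varphi:Q\to\mathcal K$ be given by a partition of unity subordinate to the cover. If $\varphi(y)$ lies in the relative interior of the simplex of a chain ending at $\alpha$, then $\varphi_i(y)>0$ for all $i\in\alpha$. Thus $y\in U_\alpha$, whereas $g(\varphi(y))\notin U_\alpha$. So $g\circ\varphi$ has no fixed point, contradicting Brouwer's theorem.

We conclude that $(2A)^{m+1}\epsilon\ge1$, which is the required bound on $s$. ∎

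## D Proof of Lemma 3

For $B\subset\mathbb R$, let $\mathcal P(B)$ be the space of probability measures supported on at most $k$ points of $B$, with the weak topology.

If $B$ is a nonempty union of at most $k$ disjoint compact intervals, then $\mathcal P(B)$ is contractible. Indeed, shrinking each interval to its left endpoint deforms $\mathcal P(B)$ onto the set of all probability measures on these endpoints, which is a simplex.

We construct a continuous map $\nu:Q\to\mathcal P(\mathbb R)$ with $\nu(\tau)\subseteq\mathcal P(B(\tau))$ for every face $\tau$. Choose the values at the nodes arbitrarily subject to this condition, and proceed by dimension. By monotonicity, the boundary of $\tau$ is already mapped into the contractible space $\mathcal P(B(\tau))$. So the map extends over $\tau$.

Let $F(y)\in\mathbb R^{2k-1}$ list the moments of $\nu(y)$ of orders $1,\dots,2k-1$. All the measures are supported in one compact set, so $F$ is continuous.

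If $F(y)=F(y')$, then $\nu(y)-\nu(y')$ is a signed measure on at most $2k$ points whose moments of orders $0,\dots,2k-1$ vanish. It is zero, because Vandermonde matrices on distinct points are invertible. Hence $\nu$ is constant on each fiber of $F$.

By Lemma 4 with $m=2k-1$, some connected set $Z$ inside a fiber meets at least $c_0(n-1)^{d-2k+1}$ unit cubes. Let $\theta$ be an atom of the common value of $\nu$ on $Z$. Let $\mathcal F$ consist of the faces whose relative interiors meet $Z$. Then $\theta\in B(\tau)$ for all $\tau\in\mathcal F$.

Every cube meeting $Z$ has a face in $\mathcal F$, and a face lies in at most $2^d$ cubes. Therefore
$$
|\mathcal F|\ge2^{-d}c_0(n-1)^{d-2k+1}\ge c\,n^{d-2k+1}.
$$

Finally, suppose that $\mathcal F$ splits into two nonempty families with no inclusions between them. Divide the points of $Z$ according to which family contains the face in whose relative interior they lie. A limit of points of a face lies in the relative interior of that face or of one of its subfaces. Both parts are therefore closed in $Z$, which contradicts the connectedness of $Z$. So $\mathcal F$ is connected. ∎
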